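\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ass}{\mathcal{S}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RPL}{\mathrm{RPL}_0}
\newcommand{\unf}{{\downarrow}}
\newcommand{\flow}{\mathit{flow}}
\newcommand{\subst}{\mathit{subst}}

\begin{document}
\title{Termination of Schematic Refutations\\ by a Minimal Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Termination of Schematic Refutations}
\institute{}
\maketitle

\begin{abstract}
Call graphs control mutual recursion in the resolution proof schemata of Cerna, Leitsch and Loli\'c. Their main theorem says that all traces of a finite call graph are finite, so that well-formed schemata evaluate to finite derivations. We prove the finiteness of traces in a few lines and under the original hypotheses, by choosing a counterexample of largest arity and then of least argument. The same choice proves the evaluation theorem without the use of traces. As an application we give an equally short proof that canonic point transition systems with finitely many calls per transition terminate.
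\end{abstract}

\section{Introduction}

A proof schema describes infinitely many proofs by finitely many derivations which call one another. Such a description is useful only if the calls come to an end for all values of the parameters. For primitive recursive schemata this is built into the definition, and evaluation proceeds by double induction on the proof symbols and the parameter values (see e.g.~\cite{LLM25}). To admit mutual recursion, Cerna, Leitsch and Loli\'c~\cite{CLL19} introduced \emph{call graphs}. Here every call either raises the number of arguments, or keeps it and lowers the argument tuple in a well-order. They showed that the tree of calls, the \emph{trace}, is always finite \cite[Theorem~1]{CLL19}, and concluded that well-formed schemata evaluate to finite derivations \cite[Theorem~2]{CLL19}.

The proof in~\cite{CLL19} is an induction over the sets of the $m$ largest arities, with a hypothesis about all sub-traces rooted in such a set. Its base case passes from the absence of infinite descent to the finiteness of a tree, tacitly using K\H{o}nig's lemma or a substitute. Its step distinguishes sub-traces of one arity from those of mixed arities, and for the latter splits the set of arities in two. There it is shown that a part of higher arity is finite. Finiteness of the whole needs a further descent argument, which is left implicit.

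The journal version~\cite{CLL21} and the recent work of Leitsch, Loli\'c and Mahler~\cite{LLM26} use a related formalism, \emph{point transition systems}. Termination of the canonic ones is stated in \cite[Theorem~2.1]{LLM26}, with a reference in place of a proof. We have not been able to examine the proofs for this later formalism. Our comparison is therefore with~\cite{CLL19}, the only proof of the call graph theorem that we have seen.

The method used here is classical. Termination proofs by well-orders appear in Floyd~\cite{Floyd}, Noetherian induction and lexicographic orders are textbook material \cite[Chapter~2]{BN}, and minimal non-terminating objects underlie the dependency pair method~\cite{AG}. The order on calls is that of~\cite{CLL19}, where it is also remarked that infinite descent is avoided when there are finitely many symbols. Our contribution is only to observe that one minimal element of this order replaces the whole argument.

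This simplifies the proof in three ways: 1.~the induction over sets of arities, its case distinction and the splitting of these sets disappear; 2.~only a root and its immediate successors are inspected, so neither infinite branches nor K\H{o}nig's lemma occur; 3.~the evaluation theorem no longer depends on traces. The complete proof of the trace theorem consists of Lemma~\ref{lem:min} and Theorem~\ref{thm:trace}. The material on formulas and resolution is needed only for the evaluation theorem. There we make explicit what the passage to first-order derivations involves: defined symbols are unfolded, substitutions act on the unfolded formulas, and the unifiers of a schema need not be most general.

\section{A Motivating Example}\label{sec:example}

Consider three proof symbols which make the following calls, and no others:
\[
\begin{array}{lll}
\delta(n) & \text{ calls } \delta(n-1) \text{ and } \delta'(n,n) & \text{ if } n>0,\\
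\delta'(n,k) & \text{ calls } \delta''(n,k-1) & \text{ if } k>0,\\
\delta''(n,k) & \text{ calls } \delta'(n-1,k+n) & \text{ if } n>0.
\end{array}
\]
The tree of calls from $\delta(n)$ branches, mixes arities and contains growing arguments. We need not describe it. Suppose that some call has an infinite tree. If there is such a call with two arguments, take one whose arguments are lexicographically least. Otherwise take the least one with one argument. The chosen call makes at most two calls, and by its choice these have finite trees. So its own tree is finite after all. The general proof is the same.

\section{Schematic Language}

We recall what we need from~\cite{CLL19}. The \emph{$\omega$-terms} are built from \emph{parameters}, $0$, the successor and symbols for primitive recursive functions. We identify numerals with natural numbers. An \emph{assignment} maps parameters to numbers, and $\Ass$ is the set of all assignments. For an expression $E$ and $\sigma\in\Ass$ let $E^\sigma$ result from replacing the $\omega$-terms in $E$ by their values under $\sigma$. This is $\sigma(E)\unf_\omega$ in~\cite{CLL19}.

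A \emph{parameter substitution} $\vartheta$ replaces parameters by $\omega$-terms. With $\sigma[\vartheta]$ denoting the assignment $n\mapsto(n\vartheta)^\sigma$, we have
\begin{equation}\label{eq:par}
(E\vartheta)^\sigma=E^{\sigma[\vartheta]}.
\end{equation}

\emph{Formula schemata} are quantifier-free formulas whose variables may be indexed by $\omega$-terms, and which may contain function and predicate symbols defined by primitive recursion on a numeric argument. These recursions assign to each parameter-free expression $E$ an ordinary first-order expression $E\unf$, its \emph{unfolding}. Unfolding commutes with the connectives and identifies the two sides of each instance of a defining equation.

An \emph{s-substitution} $\Theta$ gives a first-order substitution $\Theta[\sigma]$ for every $\sigma\in\Ass$. We understand its application to a formula schema $F$ so that\footnote{The clause for defined predicate symbols in~\cite{CLL19}, taken literally, does not reach the variables inside their definitions. We follow the clause given there for defined function symbols, which unfolds first and then substitutes. Theorems~\ref{thm:trace} and~\ref{thm:eval}(a) do not depend on this reading.}
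\begin{equation}\label{eq:sub}
(F\Theta)^\sigma\unf=(F^\sigma\unf)\,\Theta[\sigma].
\end{equation}

\section{The Resolution Calculus}

Sequents are pairs of multisets of formulas, and derivations are finite trees of sequents.

\begin{definition}[$\RPL$ and $\RPL^\Psi$]
The calculus $\RPL$ has the axioms $\vdash F$ for quantifier-free $F$. Its elimination rules replace $A\land B$ by one of $A,B$ on the right and by both on the left, treat $A\lor B$ dually, and replace $\neg A$ by $A$ on the opposite side. Its resolution rule is
\[
\frac{\Gamma\vdash\Delta,A_1,\dots,A_k\qquad B_1,\dots,B_l,\Pi\vdash\Lambda}
{\Gamma\mu,\Pi\mu\vdash\Delta\mu,\Lambda\mu}
\]
where the $A_i$ share no variable with the $B_j$ and $\mu$ is a most general unifier of all of them.

The calculus $\RPL^\Psi$ operates on formula schemata with defining equations $\Psi$. It adds tautological axioms and \emph{definition rules}, which replace one side of a defining equation by the other. Its resolution rule uses an s-substitution $\Theta$. For every $\sigma$, the formulas $A_i^\sigma\unf$ and $B_j^\sigma\unf$ must satisfy the variable condition and be unified by $\Theta[\sigma]$.
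\end{definition}

An \emph{instantiated derivation} is a finite tree of parameter-free sequents in which each inference has the form $I^\sigma$ for some $\RPL^\Psi$ inference $I$ and some $\sigma\in\Ass$.

\begin{proposition}\label{prop:unfold}
Unfolding an instantiated derivation and omitting its definition rules gives a derivation by the rules of $\RPL$, with unifiers that need not be most general.
\end{proposition}
\begin{proof}
Elimination rules are preserved because unfolding commutes with the connectives. The premise and the conclusion of a definition rule become equal. By~\eqref{eq:sub}, a resolution with $\Theta$ instantiated by $\sigma$ becomes a resolution with the unifier $\Theta[\sigma]$.\qed
\end{proof}

\begin{remark}\label{rem:lift}
The proviso on unifiers is forced by the definitions. In $\RPL^\Psi$ one may resolve $\vdash P(x),Q(x)$ and $P(y)\vdash$ to $\vdash Q(a)$, and evaluation leaves this inference unchanged.

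If most general unifiers are wanted, Robinson's lifting argument~\cite{Robinson} provides them. By induction on the given derivation it yields one from variants of the same leaves, whose end-sequent has the given end-sequent as an instance. Leaves are kept, and elimination rules lift because substitutions do not change connectives. At a resolution with unifier $\tau$, rename the two lifted derivations apart, so that one substitution $\eta$ maps their end-sequents to the given premises. Then $\eta\tau$ unifies the formulas to be resolved. Hence they have a most general unifier $\mu$, and $\eta\tau=\mu\eta'$ for some $\eta'$, which maps the new resolvent to the given one. In particular, a refutation lifts to a refutation.
\end{remark}

\section{The Scaffolding and Its Termination}

The notions of this section are those of~\cite{CLL19}. We omit side conditions that are not needed, such as the injectivity of flows.

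\subsection{Junctions and Flows}

Every proof symbol $\delta$ has an arity $\Ar(\delta)\in\Nat$. For each $m$ we fix an arbitrary well-order $\prec_m$ on $\Nat^m$.

\begin{definition}[network order]
A \emph{junction} is a pair $(\delta,p)$ whose \emph{point} $p$ is a tuple of $\Ar(\delta)$ $\omega$-terms. Its arity is $\Ar(\delta)$. For junctions whose points are tuples of numbers we write $(\delta',v')\prec(\delta,v)$ if
\[
\Ar(\delta')>\Ar(\delta),\qquad\text{or}\qquad \Ar(\delta')=\Ar(\delta)=m\ \text{ and }\ v'\prec_m v.
\]
\end{definition}

\begin{definition}[flow]
A \emph{flow} $P$ assigns a finite set of junctions to each cell of a partition of $\Ass$. We write $P(\sigma)$ for the set assigned to the cell of $\sigma$. All these sets contain a distinguished junction $[P]$, the \emph{source}, and
\begin{equation}\label{eq:flow}
j^\sigma\prec[P]^\sigma\qquad\text{for all }\sigma\in\Ass\text{ and }j\in P(\sigma)\setminus\{[P]\}.
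\end{equation}
\end{definition}

The partition may be infinite, and so may the set of all junctions of a flow. Thus we do not assume flows to be regular in the sense of~\cite{CLL19}.

\subsection{Call Graphs}

\begin{definition}[call graph]\label{def:graph}
A \emph{call graph} is a finite set $\G$ of flows with the following property. For all $P\in\G$, $\sigma\in\Ass$ and $j\in P(\sigma)$, exactly one $Q\in\G$ satisfies $[Q]^\theta=j^\sigma$ for some $\theta\in\Ass$. We fix any such $\theta$ and write $\flow(j,\sigma)=Q$ and $\subst(j,\sigma)=\theta$.
\end{definition}

\begin{example}
The three lines displayed in Section~\ref{sec:example} describe three flows with two cells each. They form a call graph if $\prec_1$ is the usual order and $\prec_2$ is lexicographic.
\end{example}

A \emph{state} of $\G$ is a pair $x=(P,\sigma)\in\G\times\Ass$. Its \emph{root} is $r(x)=[P]^\sigma$.

\begin{lemma}\label{lem:min}
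Every nonempty set $B$ of states of a call graph contains a \emph{minimal} state $x$, meaning that no $y\in B$ has $r(y)\prec r(x)$.
\end{lemma}
\begin{proof}
There are finitely many flows, so the roots of the states in $B$ have a largest arity $m$. Among the states in $B$ with a root of arity $m$, take one whose root has the $\prec_m$-least point.\qed
\end{proof}

\subsection{Traces}

\begin{definition}[trace]
A state $x=(P,\sigma)$ \emph{calls} the states
\[
x_j=(\flow(j,\sigma),\subst(j,\sigma)),\qquad j\in P(\sigma)\setminus\{[P]\}.
\]
Its \emph{trace} $T(x)=T(\G,P,\sigma)$ is the possibly infinite tree with root $r(x)$ and immediate subtrees $T(x_j)$.
\end{definition}

\begin{theorem}\label{thm:trace}
Let $\G$ be a call graph, $P\in\G$ and $\sigma\in\Ass$. Then $T(\G,P,\sigma)$ is finite.
\end{theorem}
\begin{proof}
Suppose that some state has an infinite trace, and let $x=(P,\sigma)$ be minimal among such states. By Definition~\ref{def:graph} and~\eqref{eq:flow}, each state $x_j$ called by $x$ satisfies $r(x_j)=j^\sigma\prec r(x)$, so $T(x_j)$ is finite. As $P(\sigma)$ is finite, $T(x)$ consists of a root and finitely many finite trees, a contradiction.\qed
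\end{proof}

\begin{remark}
The argument uses three hypotheses, once each, and none can be dropped. With infinitely many flows, a symbol of each arity $m$ could call one of arity $m+1$. If $\prec_1$ were the reversed order of $\Nat$, then $\delta(n)$ could call $\delta(n+1)$. With infinite sets $P(\sigma)$, $\delta(n)$ could call $\delta'(n,k)$ for all numerals $k$.
\end{remark}

\section{Evaluation of Schematic $\RPL^\Psi$ Derivations}

\begin{definition}[schema]
An \emph{$\RPL^\Psi$ schema} $\D$ has a finite set $\Delta^*$ of proof symbols. Each $\delta\in\Delta^*$ has a tuple $\vec n_\delta$ of parameters, an end-sequent $E_\delta$, a finite partition of $\Ass$, and for each cell an $\RPL^\Psi$ derivation of $E_\delta$. A leaf of such a derivation is either an \emph{axiom of $\D$}, of the form $\vdash F$, or a sequent $E_{\delta'}\vartheta$ carrying the \emph{label} $(\delta',\vartheta)$. Here $\delta'\in\Delta^*$ and $\vartheta$ is a parameter substitution. We write $\rho_{\delta,\sigma}$ for the derivation belonging to $\delta$ and the cell of $\sigma$.
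\end{definition}

If tautologies are also admitted as axioms of $\D$, they are carried along as additional axioms in everything below.

\begin{definition}[evaluation]
For parameter-free derivations $\varphi$ and $\psi$, the \emph{join} $\varphi\bowtie\psi$ is obtained by putting $\psi$ in place of every labelled leaf of $\varphi$ whose sequent is the end-sequent of $\psi$. Let $(\delta_1,\vartheta_1),\dots,(\delta_l,\vartheta_l)$, $l\ge0$, be the labels at the leaves of $\rho=\rho_{\delta,\sigma}$. Then, with joins associated to the left,
\[
N(\D,\delta,\sigma)=\rho^\sigma\bowtie N(\D,\delta_1,\sigma[\vartheta_1])\bowtie\dots\bowtie N(\D,\delta_l,\sigma[\vartheta_l]).
\]
\end{definition}

\begin{definition}[well-formed schema]
$\D$ is \emph{well-formed} if there is a call graph $\{C_\delta\mid\delta\in\Delta^*\}$ with $[C_\delta]=(\delta,\vec n_\delta)$ such that, for all $\delta,\sigma$ and every label $(\delta',\vartheta)$ of $\rho_{\delta,\sigma}$,
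\begin{equation}\label{eq:wf}
[C_{\delta'}]^{\sigma[\vartheta]}=j^\sigma\qquad\text{for some }j\in C_\delta(\sigma)\setminus\{[C_\delta]\}.
\end{equation}
\end{definition}

\begin{remark}
This includes all schemata which are well-formed in the sense of~\cite{CLL19}. There each flow is matched with a symbol $\delta$ and has the source $(\delta,\vec n_\delta)$, and there are as many flows as symbols. Distinct flows have distinct sources by the uniqueness in Definition~\ref{def:graph}, so the matching is a bijection. Further, each label $(\delta',\vartheta)$ must have a junction $j$, other than the source, with symbol $\delta'$ and $\subst(j,\sigma)=\sigma[\vartheta]$. This gives~\eqref{eq:wf}. We do not need the normality and regularity of derivations assumed in~\cite{CLL19}.
\end{remark}

\begin{theorem}\label{thm:eval}
Let $\D$ be a well-formed schema, $\delta\in\Delta^*$ and $\sigma\in\Ass$.
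\begin{itemize}
\item[(a)] The computation of $N(\D,\delta,\sigma)$ terminates. Its result is a finite instantiated derivation of $E_\delta^\sigma$, without labels, from instances of the axioms of $\D$.
\item[(b)] With s-substitutions acting as in~\eqref{eq:sub}, this result unfolds to a finite $\RPL$ derivation of $E_\delta^\sigma\unf$, with unifiers that need not be most general.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that (a) fails for some state $(C_\delta,\sigma)$, and take a minimal such state by Lemma~\ref{lem:min}. Let $\rho=\rho_{\delta,\sigma}$ have the labels $(\delta_i,\vartheta_i)$, $1\le i\le l$, and put $\sigma_i=\sigma[\vartheta_i]$. By~\eqref{eq:wf} and~\eqref{eq:flow} we have $r(C_{\delta_i},\sigma_i)\prec r(C_\delta,\sigma)$, so (a) holds for each $N(\D,\delta_i,\sigma_i)$. By~\eqref{eq:par} its end-sequent is $(E_{\delta_i}\vartheta_i)^\sigma$, the sequent at the $i$-th labelled leaf of $\rho^\sigma$. Hence this leaf is replaced in the $i$-th join at the latest. Every join replaces leaves only by finite, label-free instantiated derivations of the same sequents from instances of the axioms. So the $l$ joins produce a derivation as in (a), a contradiction.

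Part (b) follows from (a) by Proposition~\ref{prop:unfold}.\qed
\end{proof}

If $E_\delta$ is the empty sequent, Remark~\ref{rem:lift} turns the derivation in (b) into an $\RPL$ refutation with most general unifiers.

\section{An Application to Point Transition Systems}

The same choice works for the formalism of~\cite{LLM26}, of which we need only the following features. A point transition system is a finite set of transitions $(\delta,\vec n)\to\mathcal L:C$. Here $\vec n$ is a tuple of distinct parameters, $\mathcal L$ is a set of junctions, which we take to be finite, and $C$ is a condition. All parameters of $\mathcal L$ and $C$ occur in $\vec n$. If $\sigma$ satisfies $C$, then $(\delta,\vec n)^\sigma$ \emph{calls} $j^\sigma$ for each $j\in\mathcal L$. Iterating these calls from a junction $(\delta,v)$, where $v$ is a tuple of numbers, gives its \emph{computation tree}.

Draw an edge from $\delta$ to $\delta'$ if $\delta'$ occurs on the right of a transition for $\delta$. Let $R(\delta)$ be the finite set of symbols reachable from $\delta$, including $\delta$ itself. A \emph{canonic} system \cite[Definitions 2.13 and 2.14]{LLM26} comes with a well-founded order $<_l$ on tuples of numbers such that
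\begin{equation}\label{eq:canonic}
\text{if }(\delta,v)\text{ calls }(\delta',v')\text{ and }\delta\in R(\delta'),\text{ then }v'<_l v.
\end{equation}

\begin{theorem}
In a canonic point transition system with finite sets $\mathcal L$, every computation tree is finite.
\end{theorem}
\begin{proof}
Otherwise choose $(\delta,v)$ with an infinite tree so that $|R(\delta)|$ is least and, subject to this, $v$ is $<_l$-minimal. It makes finitely many calls, so it calls some $(\delta',v')$ with an infinite tree. We have $R(\delta')\subseteq R(\delta)$, and the choice of $\delta$ forces equality. Thus $\delta\in R(\delta')$, and~\eqref{eq:canonic} gives $v'<_l v$, contrary to the choice of~$v$.\qed
\end{proof}

\begin{thebibliography}{8}

\bibitem{AG}
Arts, T., Giesl, J.: Termination of term rewriting using dependency pairs. Theoretical Computer Science \textbf{236}, 133--178 (2000)

\bibitem{BN}
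Baader, F., Nipkow, T.: Term Rewriting and All That. Cambridge University Press (1998)

\bibitem{CLL19}
Cerna, D., Leitsch, A., Loli\'c, A.: Schematic refutations of formula schemata. arXiv:1902.08055 (2019), version based on call graphs

\bibitem{CLL21}
Cerna, D.M., Leitsch, A., Loli\'c, A.: Schematic refutations of formula schemata. Journal of Automated Reasoning \textbf{65}(5), 599--645 (2021)

\bibitem{Floyd}
Floyd, R.W.: Assigning meanings to programs. In: Mathematical Aspects of Computer Science. Proceedings of Symposia in Applied Mathematics, vol.~19, pp. 19--32. American Mathematical Society (1967)

\bibitem{LLM25}
Leitsch, A., Loli\'c, A., Mahler, S.: Towards an analysis of proofs in arithmetic. arXiv:2506.05837 (2025)

\bibitem{LLM26}
Leitsch, A., Loli\'c, A., Mahler, S.: Schemata, cyclic proofs and Herbrand systems. arXiv:2606.23040 (2026)

\bibitem{Robinson}
Robinson, J.A.: A machine-oriented logic based on the resolution principle. Journal of the ACM \textbf{12}(1), 23--41 (1965)

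\end{thebibliography}
\end{document}
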